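# THE PRICE OF FAITHFUL CHECKPOINT REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-mixture search trains one proxy model per candidate mixture, and Mixture Training Reuse (MTR) lowers its cost by letting the runs share checkpoints. Sharing reorders the data and therefore changes the models. We ask how much training can be saved if every model must end within $\varepsilon$ of its independently trained counterpart. For gradient flow on convex losses with $k+1$ bounded derivatives, we determine the answer up to constants that depend only on $k$. The result covers every family of mixtures, every tolerance, and every horizon of at least one curvature time. The problem reduces to unconstrained reuse with each overlap passed through one explicit nondecreasing function. Consequently, a single greedy hierarchy yields constant-factor optimal plans for all tolerances at once. As $\varepsilon\to0$, the optimal savings have order $\varepsilon$ for $k=0$, $\varepsilon^{1/2}$ for $k=1$, and $\varepsilon^{1/3}$ for every $k\ge2$. Plans of the form produced by existing planners save only $O(\varepsilon)$.

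## 1 INTRODUCTION

Regression-based mixture search fits a surrogate to many small training runs, one for each candidate mixture (Liu et al., 2025). These runs consume much of the same data. Anonymous (2026) introduced MTR to exploit the overlap: the runs form a tree, and each common prefix is trained once.

That work studies two settings. MTR-a ignores the order of the data. It reduces to choosing a hierarchy over the targets, and greedy agglomeration recovers half of the optimal savings. MTR-r caps a total-variation score of each data schedule, called Forward-TV, and is handled by a separate heuristic. Experiments show that the cap brings the results closer to those of independent training, but no theorem there relates a plan to the models it produces.

The surrogate depends on the schedules only through those models. This suggests the question of this paper: *how much training can be saved if every target must yield, to within $\varepsilon$, the model that independent training would have yielded?*

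We formalize this as the faithful setting, MTR-f, and obtain three results.

1. **The price of sharing.** We determine the least error caused by a shared checkpoint. It has a term linear in the disagreement between the targets, which smoothness helps to cancel, and a quadratic term, which no continuation can cancel (Theorem 1).
2. **A laminar reformulation.** MTR-f reduces to MTR-a with each overlap $w$ replaced by an explicit nondecreasing function $h_\varepsilon(w)$ (Theorem 2). The unconstrained greedy hierarchy therefore serves every tolerance (Theorem 3).
3. **Sharp exponents.** The optimal savings scale as $\varepsilon^{1/\min(k+1,3)}$. Forward-TV is the right test at coarse tolerances. At fine tolerances, existing planners lose a polynomial factor on smooth losses (Theorem 4).

Section 2 discusses earlier work, and Section 3 defines the problem. Sections 4 and 5 give the reformulation and the planner. Section 6 compares them with Forward-TV, Section 7 treats short horizons, and Section 8 concludes. Appendix A contains the proofs.

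## 2 RELATED WORK

The closest work is Anonymous (2026), from which we take the tree model, the overlap weight and the greedy analysis. He (2026) proves the same hierarchy identity and greedy bound for prompt prefixes. Joulani et al. (2015) share training across cross-validation folds in a fixed tree and bound the error through a stability assumption. None of these determines the best trade-off between sharing and model error.

Rukhovich et al. (2025) model domain schedules by the flow used below. They and Sweeney (2026) describe order effects by Lie brackets. Cancelling the leading effect with a palindrome is due to Strang (1968), and Chen (2026) applies it to data schedules. Our quadratic obstruction has known relatives: the order barrier for splitting with positive steps (Sheng, 1989; Suzuki, 1991), and the one-signed drift that obstructs local controllability (see Beauchard & Marbach, 2018). Likewise, Hàn et al. (2020) show that length-three subsequence counts force a word to be evenly mixed, with a cube-root stability bound. These results concern a single trajectory. Our contribution is a matching pair of bounds for trees of trajectories, uniform over mixtures and long horizons.

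## 3 PROBLEM FORMULATION

Let $P=\{p^{(1)},\dots,p^{(m)}\}$ be targets in the simplex $\Delta^{d-1}$. For nonempty $S\subseteq[m]$, let $q(S)$ be the coordinatewise minimum of its targets, and let $w(S)=\|q(S)\|_1$ be its *overlap*. For a set $I$ of domains, write $p(I)=\sum_{i\in I}p_i$.

**Plans.** A *schedule* for $p$ is a step function $u:[0,1)\to\Delta^{d-1}$ with $\int_0^1u=p$. A *plan* gives each target a schedule. A set $S$ *shares time* $t$ if its schedules agree on $[0,t)$, which forces $t\le w(S)$. If $n(t)$ counts the distinct restrictions to $[0,t)$, the plan has cost $\int_0^1n(t)\,dt$ and *gain* $\Phi=m-\mathrm{cost}$. These are the reuse trees of Anonymous (2026), with unary nodes allowed and each edge trained at its normalized mixture. The Forward-TV score of a schedule is $F(u)=\frac12\int_0^1\|u-p\|_1\,dt$.

**Hierarchies.** A *hierarchy* $\mathcal L$ is the family of leaf sets of the $m-1$ internal nodes of a binary tree on $[m]$. List the leaves from left to right, and call each consecutive pair a *gap*. Sending a gap to the smallest set that contains it is a bijection onto $\mathcal L$. The *weight* of the gap is the overlap of that set.

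For any ordering of the targets, $\Phi$ is at least the total time shared by consecutive pairs. Conversely, refining a plan's own tree to a binary one gives a hierarchy with $\Phi=\sum_{S\in\mathcal L}t(S)$, where $t(S)$ is the longest time shared by $S$.

**Learners.** Fix an integer $k\ge0$. A *learner* consists of a point $\theta_0$ in a Euclidean space of any dimension, together with convex $C^\infty$ losses $L_1,\dots,L_d$ satisfying $\|D^aL_i\|\le1$ everywhere for $1\le a\le k+1$. A schedule trains it by
$$\dot\theta_u(t)=-\Lambda\sum_iu_i(t)\nabla L_i(\theta_u(t)),\qquad\theta_u(0)=\theta_0 .$$
The *horizon* $\Lambda>0$ plays the role of the summed learning rate. For $k\ge1$, it is measured in units of inverse curvature. Independent training uses the constant schedule $p$, and the *error* of $u$ is
$$\mathrm{err}(u)=\sup_{\text{learners}}\|\theta_u(1)-\theta_p(1)\| .$$
Equivalently, this is the worst change in any 1-Lipschitz validation score. A plan is *$\varepsilon$-faithful* if all its schedules have error at most $\varepsilon$.

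**Problem 1** (Mixture Training Reuse, faithful version (MTR-f))**.** *Given $P$, $k$, $\Lambda$ and $\varepsilon>0$, construct an $\varepsilon$-faithful plan with the largest possible gain.*

We write $\Phi^\star(\varepsilon)$ for the supremum of these gains. Throughout, $C_k\ge1$ denotes a constant that depends only on $k$ and may change between occurrences.

## 4 MTR-F IS COMBINATORIAL

Problem 1 optimizes over all schedules against all learners. This section removes both continuous searches. Section 4.1 finds the error of a single shared checkpoint, and Section 4.2 shows that this quantity governs whole trees.

### 4.1 THE PRICE OF ONE SHARED CHECKPOINT

We start from the standard stability estimate for monotone flows (Brezis, 1973).

**Lemma 1** (Stability)**.** *Over a time interval, the distance between two runs of a learner with schedules $u$ and $\tilde u$ grows by at most $\Lambda\int\|u-\tilde u\|_1\,dt$. In particular, $\mathrm{err}(u)\le2\Lambda F(u)$.*

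For $0\le t\le w\le1$ with $w>0$, define the *price*
$$R(w,t)=\min\{v\sigma,\ \ v\sigma^{k+1}+v^2\sigma^3\},\qquad v=w(1-w),\quad\sigma=\Lambda t/w. \tag{1}$$
A run that has spent time $t$ on the common data can restore its target proportions by time $t/w$. Thus $\sigma$ is the duration of the disturbance on the learner's clock, and $v\sigma$ is its amplitude.

**Theorem 1** (Price of a shared checkpoint)**.** *Let $0<t\le w\le1$.*

*(a) Let $\Lambda>0$. If a set $S$ with $w(S)=w$ shares time $t$, then one of its schedules has error at least $R(w,t)/(C_kr^{k+2})$, where $r=\min(|S|,d)$.*

*(b) Let $\Lambda\ge1/2$, and let $0\le q\le p$ with $\|q\|_1=w$. Then the target $p$ has a schedule that equals $q/w$ on $[0,t)$ and has error at most $C_kR(w,t)$.*

The schedule in (b) follows the prefix with a correction that cancels $k$ moments of the disturbance. This leaves the linear error $v\sigma^{k+1}$, which a learner sensitive only to early data shows to be necessary. The term $v^2\sigma^3$ comes from a convex valley that widens along its floor. A push toward either wall moves the model toward the wide end, so a later correction only adds to the drift.

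### 4.2 LAMINAR REFORMULATION

Define the *affordable overlap* and the value of a hierarchy by
$$h_\varepsilon(w)=\max\{t\in[0,w]:R(w,t)\le\varepsilon\},\qquad\Psi_\varepsilon(\mathcal L)=\sum_{S\in\mathcal L}h_\varepsilon(w(S)),$$
with $h_\varepsilon(0)=0$. Let $\Psi^\star(\varepsilon)=\max_{\mathcal L}\Psi_\varepsilon(\mathcal L)$. Replacing $h_\varepsilon$ by the identity gives the MTR-a objective.

**Lemma 2.** *The function $h_\varepsilon$ is nondecreasing, and $h_{c\varepsilon}\le c\,h_\varepsilon$ for every $c\ge1$.*

**Theorem 2** (Equivalence of MTR-f and laminar tree selection)**.** *Let $\Lambda\ge1$.*

*(a) Every hierarchy $\mathcal L$ yields a $C_k\varepsilon$-faithful plan with gain at least $\Psi_\varepsilon(\mathcal L)$.*

*(b) For every integer $r\ge2$,*
$$\Psi^\star(C_kr^{k+2}\varepsilon)\ge(1-1/r)\,\Phi^\star(\varepsilon).$$
*The factor $1-1/r$ can be omitted if $r\ge\min(m,d)$.*

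*Consequently, $\Psi^\star(\varepsilon)/C_k\le\Phi^\star(\varepsilon)\le C_k\Psi^\star(\varepsilon)$.*

For fixed $d$, the theorem loses nothing in gain:
$$\Psi^\star(\varepsilon/C_k)\le\Phi^\star(\varepsilon)\le\Psi^\star(C_kd^{k+2}\varepsilon).$$
It therefore also describes the optimal cost when nearly all training is saved.

The difficulty in (a) is that a target can have $m-1$ shared ancestors, each of which could use up the whole tolerance. We keep the nodes with very small or very large overlap. They constrain only the two ends of a run, so their total error does not depend on their number. We replace all other nodes by disjoint pairs of clusters that share twice as long.

## 5 GREEDY AGGLOMERATION FOR MTR-F

When $\varepsilon\ge2\Lambda$, every plan is faithful, so MTR-f inherits the NP-hardness of MTR-a (Anonymous, 2026, Theorem 2). We therefore approximate. Let $\mathcal L_{\rm g}$ be the greedy hierarchy of that paper: starting from singletons, repeatedly merge the two blocks whose union has the largest overlap. Algorithm 1 applies the construction of Theorem 2(a) to it.

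**Algorithm 1:** Greedy MTR-f.

**Input:** Targets $P$, smoothness $k$, horizon $\Lambda\ge1$ and parameter $\varepsilon$.
**Output:** A $C_k\varepsilon$-faithful plan.

```
Build the greedy hierarchy and its MTR-a plan; set κ = 2^(k+2) ε / Λ
if κ ≥ 1/4 then return the plan
Join targets across gaps of weight at least 1−κ into clusters
Replace each schedule on [κ, 1−κ) by its average over that interval
Label the gaps between clusters alternately odd and even
Among gaps of weight in (κ, 1−κ), select the parity with larger total h_ε
for each selected gap, of weight w, do
    Use Theorem 1(b) on [κ, 1−κ) so that its two clusters share time 2 h_ε(w)
return the plan
```

**Theorem 3.** *The hierarchy $\mathcal L_{\rm g}$ satisfies $\Psi_\varepsilon(\mathcal L_{\rm g})\ge\frac12\Psi^\star(\varepsilon)$ for all $k$, $\Lambda$ and $\varepsilon$ simultaneously. For $\Lambda\ge1$, Algorithm 1 with a rescaled parameter attains each of the following:*

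*(a) error at most $\varepsilon$ and gain at least $\Phi^\star(\varepsilon)/C_k$;*

*(b) for any integer $r\ge2$, error at most $C_kr^{k+2}\varepsilon$ and gain at least $\frac12(1-1/r)\Phi^\star(\varepsilon)$.*

The greedy rule only compares overlaps, and $h_\varepsilon$ preserves their order. No feasibility test is needed while merging, and a new tolerance does not require a new hierarchy.

## 6 COMPARISON WITH FORWARD-TV

**Coarse tolerances.** For $k=0$, we have $R(w,t)=\Lambda(1-w)t$. In this case the proof of Theorem 2(a) bounds the Forward-TV score itself by $O(\varepsilon/\Lambda)$. Together with Lemma 1, this shows that Theorems 2 and 3 also hold for MTR-r. The score replaces the error, and a cap $\tau_f$ gives the weights $\min\{w,\tau_f/(1-w)\}$.

Moreover, $R=v\sigma$ for every $k$ once $\sigma\ge1$. Since $v\le1/4$, the function $h_\varepsilon$ does not depend on $k$ when $\varepsilon\ge1/4$. In this range, the cap $\tau_f=\varepsilon/(2\Lambda)$ is an optimal test up to a constant factor in gain.

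**Fine tolerances.** Say that a plan has *straight tails* if each schedule is constant after its last shared checkpoint. Both planners of Anonymous (2026) return such plans.

**Theorem 4** (Savings exponents)**.** *Fix $k$, $\Lambda\ge1$, and distinct targets of which some two have positive overlap. As $\varepsilon\to0$,*
$$\Phi^\star(\varepsilon)=\Theta\big(\varepsilon^{1/\min(k+1,\,3)}\big),$$
*whereas every $\varepsilon$-faithful plan with straight tails has gain $O(\varepsilon)$.*

**Very large savings.** Let $N(\delta)$ be the least number of targets whose TV balls of radius $\delta$ cover $P$. For $\Lambda\ge1$, Theorem 1(a) shows that two targets sharing time $1/2$ are within TV distance $C_k\varepsilon/\Lambda$. Every $\varepsilon$-faithful plan thus costs at least $\frac12N(C_k\varepsilon/\Lambda)$. By Lemma 1, $N(\varepsilon/2\Lambda)$ independent runs already supply an $\varepsilon$-accurate model for every target. Faithful reuse can therefore remove almost all of the cost only when the swarm consists mostly of near-duplicates.

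## 7 SHORT HORIZONS

When $\Lambda$ is small, accuracy is naturally measured in powers of $\Lambda$. Here the trade-off has an exact constant. Let $\Phi_{\rm a}$ denote the optimal MTR-a gain.

**Theorem 5.** *Let $k\ge2$ and $\Lambda\le1$. Every plan has error $O(\Lambda^2)$, and some plan has gain at least $\Phi_{\rm a}/2$ and error at most $2\Lambda^3/3$. As $\Lambda\to0$, neither the fraction nor the order can be improved:*

*(a) for some pair of targets with $\Phi_{\rm a}>0$, error $o(\Lambda^2)$ forces gain at most $\Phi_{\rm a}/2+o(1)$;*

*(b) for any distinct targets, error $o(\Lambda^3)$ forces gain $o(1)$.*

The plan trains the MTR-a tree at half scale, and each target then privately replays its own path backwards, as in Strang splitting.

## 8 CONCLUSION

Requiring reused runs to produce the right models preserves the laminar structure of MTR and changes only its weights. Smoothness improves the savings from $\varepsilon$ to $\varepsilon^{1/3}$, and no further. The lower bounds hold for any class of learners that contains ours. The upper bounds are proved for convex gradient flow at a constant learning rate, and we do not claim them for Adam or for nonconvex training. The constants are not optimized, and we report no experiments.

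## A PROOFS

Several proofs use the learner's clock $\tau=\Lambda t\in[0,\Lambda]$, and a prime on a function of time means $d/d\tau$. The constant $\gamma=\gamma_k\in(0,1/3]$ is chosen small enough that the three families of learners below satisfy the derivative bounds.

### A.1 THE TWO LEMMAS

*Proof of Lemma 1.* Let $e=\theta-\tilde\theta$. Convexity gives $\langle\nabla L_i(\theta)-\nabla L_i(\tilde\theta),e\rangle\ge0$, and $\|\nabla L_i\|\le1$. Hence $\frac{d}{dt}\frac12\|e\|^2\le\Lambda\|u-\tilde u\|_1\|e\|$, and the claim follows by integration. □

*Proof of Lemma 2.* The three terms in (1) are
$$(1-w)\Lambda t,\qquad(1-w)w^{-k}(\Lambda t)^{k+1},\qquad(1-w)^2w^{-1}(\Lambda t)^3 .$$
Each is nonincreasing in $w$, which proves the first claim. Each has degree at least one in $t$, so $R(w,t/c)\le R(w,t)/c$, which proves the second. □

### A.2 PROOF OF THEOREM 1(a)

Assume $w<1$, since otherwise $R=0$. By passing to a subset that attains every coordinate minimum, assume $|S|\le r$. Partition the domains into sets $I_j$, $j\in S$, such that $p^{(j)}_i=q(S)_i$ for $i\in I_j$. Put $\beta_j=p^{(j)}(I_j)$, so that $\sum_j\beta_j=w$.

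The schedules agree until $\tau_0=\sigma w$, and $\sigma\le\Lambda$. Let $E$ be their largest error. It suffices to prove
$$E\ge\frac{\gamma\,v\sigma\min(1,\sigma)^k}{(16r)^{k+1}}, \tag{2}$$
$$E\ge\frac{\gamma^3v^2\sigma^3}{180\,r^2}\quad\text{if }\sigma\le1. \tag{3}$$
For $\sigma\ge1$, (2) gives the first branch of (1). For $\sigma\le1$, (2) and (3) together give the second.

**The linear bound (2).** Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Given $\ell>0$ and a set $I$ of domains, let $f_0=\gamma\min(1,\ell)^k$ and $f(\theta)=f_0\psi(\theta/\ell)$. Define a one-dimensional learner by $\theta_0=0$ and
$$-\nabla L_i(\theta)=\tfrac12+\mathbf 1_{i\in I}f(\theta).$$
The losses are convex because $f$ is nonincreasing. The derivative bounds hold because $\min(1,\ell)^k\ell^{-a}\le1$ for $0\le a\le k$.

The speed always lies in $[1/2,1]$. Hence $f(\theta(\tau))$ equals $f_0$ for $\tau\le\ell/2$ and vanishes for $\tau\ge2\ell$, and
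$$\theta(\Lambda)=\frac\Lambda2+\int_0^\Lambda u(I)f(\theta)\,d\tau. \tag{4}$$

*Case $w\le1/(8r)$.* Take $\ell=\sigma/(4r)$, so that $\tau_0\le\ell/2$. The common prefix spends at least $\tau_0/r$ on some $I_j$, and we take $I=I_j$. For target $j$, the integral in (4) is at least $f_0\tau_0/r$ under the plan. Under independent training it is at most $2\ell wf_0=f_0\tau_0/(2r)$. Thus $E\ge f_0\sigma w/(2r)$, which implies (2).

*Case $w>1/(8r)$.* Take $\ell=\tau_0/2\ge\sigma/(16r)$. For any $j_0\in S$,
$$1-w=\sum_i\big(p^{(j_0)}_i-q(S)_i\big)\le\sum_{j\in S}\sum_i\big(p^{(j_0)}_i-p^{(j)}_i\big)_+ .$$
So there are two targets and a set $I$ on which their masses differ by at least $(1-w)/r$. Their schedules agree until $2\ell$, so by (4) the plan gives them the same model.

An independent run with $p(I)=\beta$ reaches $\ell$ at time
$$T(\beta)=\int_0^\ell\frac{d\theta}{1/2+\beta f(\theta)}\le2\ell\le\Lambda,$$
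and it ends at $\ell+(\Lambda-T(\beta))/2$. We have $-dT/d\beta\ge\int_0^\ell f\ge f_0\ell/2$. The two independent models therefore differ by at least $f_0\ell(1-w)/(4r)=f_0v\sigma/(8r)$. Thus $E\ge f_0v\sigma/(16r)$, which implies (2).

**The quadratic bound (3).** Let $Y_j(\tau)=\int_0^\tau\big(u^{(j)}(I_j)-\beta_j\big)$. Since the $I_j$ partition the domains and the prefix is common,
$$\sum_jY_j(\tau)\ge\min(\tau,\tau_0)-w\tau .$$
On $[0,\sigma]$, the right side is a nonnegative tent of height $v\sigma$. Writing $\|\cdot\|_2$ for the norm of $L^2[0,\sigma]$, we find a $j$ with $\|Y_j\|_2^2\ge v^2\sigma^3/(3r^2)$.

On $\mathbb R^2$, write $\rho=\sqrt{y^2+z^2}$. Let $G$ be smooth, convex, constant near $0$, and equal to the identity on $[1,\infty)$. One obtains such a $G$ by mollifying $\max(\cdot,1/2)$. Then $G(\rho)$ is smooth, convex and 1-Lipschitz, with bounded derivatives of every positive order. Take $\theta_0=(0,1)$ and
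$$L_i(y,z)=\gamma\big[G(\rho)-z-(\mathbf 1_{i\in I_j}-\beta_j)\,y\big].$$
The coordinate $z$ never decreases, so $\rho\ge1$, and the run of target $j$ obeys
$$y'=\gamma(Y_j'-y/\rho),\qquad z'=\gamma(1-z/\rho)=\frac{\gamma y^2}{\rho(\rho+z)} .$$
The independent run stays at $(0,1)$.

For $\tau\le\sigma\le1$, we have $|y|\le1$ and $z\le2$, so $z'\ge\gamma y^2/15$. Also $Y_j=y/\gamma+\int_0^\tau y/\rho$, which gives $\|Y_j\|_2\le2\|y\|_2/\gamma$. Therefore
$$E\ge z(\Lambda)-1\ge z(\sigma)-1\ge\gamma^3\|Y_j\|_2^2/60,$$
and (3) follows. □

### A.3 PROOF OF THEOREM 1(b)

If $w=1$, use the constant schedule. Otherwise, consider
$$u(\tau)=p+\xi(\tau)(q-wp)$$
for a scalar step function $\xi$. This is a schedule for $p$ whenever $-1/(1-w)\le\xi\le1/w$ and $\int\xi=0$. It equals $q/w$ where $\xi=1/w$. Since $q-wp=(1-w)q-w(p-q)$, we have $\|q-wp\|_1\le2v$.

Choose step functions $\phi_0,\dots,\phi_{k-1}$ supported on $[1/2,1)$ with $\int\phi_a(x)x^b\,dx=\mathbf 1_{a=b}$ for $0\le a,b<k$. They exist with $k$ equal steps, because a polynomial of degree below $k$ whose integral vanishes on $k$ disjoint intervals is zero. Let $M=\max(2,\sum_a\|\phi_a\|_\infty)$.

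**Case $k=0$ or $M\sigma\ge1/2$.** Let $\xi$ equal $1/w$ on $[0,\sigma w)$, then $-1/(1-w)$ on $[\sigma w,\sigma)$, and $0$ afterwards. By Lemma 1,
$$\mathrm{err}(u)\le\int\|u-p\|_1\,d\tau\le4v\sigma\le4(2M)^kR(w,t). \tag{5}$$

**Case $k\ge1$ and $\ell:=M\sigma<1/2$.** Let $\mu_a=\frac1w\int_0^{\sigma w}(\tau/\ell)^a\,d\tau\in[0,\sigma]$, and set
$$\xi(\tau)=\frac1w\mathbf 1_{[0,\sigma w)}(\tau)-\frac1\ell\sum_{a<k}\mu_a\phi_a(\tau/\ell).$$
The two parts have disjoint supports in $[0,\ell)\subseteq[0,\Lambda)$, and the second has absolute value at most $1$. By construction, $\xi$ is orthogonal to all polynomials of degree below $k$, and $\int|\xi|\le\sigma+\ell/2\le\ell$. So $u$ is a schedule, and $\Xi(\tau)=\int_0^\tau\xi$ satisfies $|\Xi|\le\ell$ and $\Xi(\ell)=0$.

Fix a learner. Its run obeys $\theta'=A(\theta)+\xi B(\theta)$, where
$$A=-\sum_ip_i\nabla L_i,\qquad B=-\sum_i(q_i-wp_i)\nabla L_i .$$
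For $0\le a\le k$, we have $\|D^aA\|\le1$ and $\|D^aB\|\le2v$. Let $\bar\theta$ be the independent run, and let $e=\theta-\bar\theta$. Both runs have speed at most $1$. Lemma 1 gives $\|e\|\le2v\ell$ throughout and $\|e(\Lambda)\|\le\|e(\ell)\|$.

Since $\sigma\le1$, we have $v\sigma^{k+1}+v^2\sigma^3\le2R(w,t)$. It therefore suffices to show that $e(\ell)=O(v\ell^{k+1}+v^2\ell^3)$, with constants depending only on $k$.

The derivative of $e-\Xi B(\theta)$ is $A(\theta)-A(\bar\theta)-\Xi\,DB(\theta)\theta'$, which has norm at most $4v\ell$. Hence, on $[0,\ell]$,
$$e=\Xi B(\theta)+O(v\ell^2)=\Xi B(\theta_0)+O(v\ell^2). \tag{6}$$
Evaluating at $\ell$ settles $k=1$.

For $k\ge2$, let $J$ solve $J'=-J\,DA(\bar\theta)$ with $J(\ell)=\mathrm{Id}$, so that $J=\mathrm{Id}+O(\ell)$. Since $A(\theta)-A(\bar\theta)=DA(\bar\theta)e+O(v^2\ell^2)$, integrating $(Je)'$ gives
$$e(\ell)=\int_0^\ell\xi\,JB(\bar\theta)\,d\tau+\int_0^\ell\xi\,J\big(B(\theta)-B(\bar\theta)\big)\,d\tau+O(v^2\ell^3).$$

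For any vector field $W$, we have $(JW(\bar\theta))'=J\,(DW\,A-DA\,W)(\bar\theta)$. So the $k$-th derivative of $JB(\bar\theta)$ is linear in $B$ and involves derivatives of $A$ and $B$ of order at most $k$. It is therefore $O(v)$. Subtracting the Taylor polynomial of degree $k-1$ shows that the first integral is $O(v\ell^{k+1})$.

Both runs stay within $\ell$ of $\theta_0$ on $[0,\ell]$. By (6),
$$J\big(B(\theta)-B(\bar\theta)\big)=DB(\theta_0)e+O(v^2\ell^2)=\Xi\,DB(\theta_0)B(\theta_0)+O(v^2\ell^2).$$
Since $\int_0^\ell\xi\,\Xi=\Xi(\ell)^2/2=0$, the second integral is $O(v^2\ell^3)$. □

### A.4 PROOF OF THEOREM 2

**Part (a).** Start from the MTR-a tree of $\mathcal L$, in which each $S$ has checkpoint $q(S)$ and shares time $w(S)$. Call its schedules $b^{(j)}$, and let $\kappa=2^{k+2}\varepsilon/\Lambda$. If $\kappa\ge1/4$, this plan has error at most $2\Lambda\le2^{k+5}\varepsilon$, and we are done. So assume $\kappa<1/4$, and put $T=1-2\kappa$.

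Call a gap *low* if its weight is at most $\kappa$, *high* if it is at least $1-\kappa$, and *middle* otherwise. A *cluster* is a maximal run of targets joined by high gaps. The schedules in a cluster agree on $[0,1-\kappa)$.

Number the gaps between clusters from left to right. Select the middle gaps of one parity, chosen so that they carry at least half of the total $h_\varepsilon$ of all middle gaps. Each cluster touches at most one selected gap.

*Flattening.* Replace each $b^{(j)}$ on $[\kappa,1-\kappa)$ by its average $\tilde p^{(j)}$ there, which is common to its cluster. The two end intervals contribute at most $4\kappa$ to $\int\|u-p^{(j)}\|_1\,dt$. The central interval also contributes at most $4\kappa$, because $u-p^{(j)}$ is constant there and has total integral zero. By Lemma 1, the flattened schedule has error at most $8\kappa\Lambda=2^{k+5}\varepsilon$.

*Pairing.* Consider a selected gap of weight $w$. Let $t=h_\varepsilon(w)$, with $v$ and $\sigma$ as in (1). Since $v\ge\kappa/2$ and $\Lambda\ge1$,
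$$R(w,w/2)\ge v\Lambda2^{-k-1}\ge\varepsilon .$$
As $R(w,\cdot)$ is strictly increasing, $s:=2t/w\le1$.

The original schedules of the two adjacent clusters agree on $[0,w)$. So the vector $\tilde q=\frac1T\int_\kappa^wb^{(j)}$ is the same for both clusters and lies below both averages. Its mass is $\tilde w=(w-\kappa)/T$.

View $[\kappa,1-\kappa)$ as a run with horizon $\Lambda T\ge1/2$. Apply Theorem 1(b) to each of the two averages, with the vector $\tilde q$ and shared time $s\tilde w$. The two clusters now share time $\kappa+s(w-\kappa)\ge sw=2t$.

The parameters of this application satisfy
$$\tilde v=\frac{(w-\kappa)(1-\kappa-w)}{T^2}\le4v,\qquad\tilde\sigma=\Lambda Ts\le2\sigma .$$
Its price is thus at most $2^{k+7}R(w,t)\le2^{k+7}\varepsilon$. Theorem 1(b) holds for every initial point, so at time $1-\kappa$ the new run is within $C_k\varepsilon$ of the flattened one. By Lemma 1, their common final segment does not increase this distance. The plan is therefore $C_k\varepsilon$-faithful. For $k=0$, the flattening estimate and (5) also give $F(u)=O(\varepsilon/\Lambda)$, as used in Section 6.

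*Gain.* Low gaps still share their full weight, because nothing changed on $[0,\kappa)$. So do high gaps, because all members of a cluster received the same modification. Each selected gap shares $2h_\varepsilon(w)$, and together these pay for all middle gaps. Summing over the gaps gives $\Phi\ge\Psi_\varepsilon(\mathcal L)$.

**Part (b).** Take an $\varepsilon$-faithful plan and its own hierarchy $\mathcal L$, so that $\Phi=\sum_St(S)$. Let $\varepsilon'=C_kr^{k+2}\varepsilon$. If $r\ge\min(m,d)$, Theorem 1(a) gives $t(S)\le h_{\varepsilon'}(w(S))$ for every $S$, and the claim follows.

In general, number the gaps and delete one residue class modulo $r$, choosing a class that carries at most $\Phi/r$ of the shared time. This cuts the targets into consecutive blocks of size at most $r$. Restrict $\mathcal L$ to each block, and join the blocks arbitrarily into a hierarchy $\mathcal L'$.

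A surviving gap with set $S$ in block $Q$ now has the set $S\cap Q$. This set has at most $r$ members and shares time $t(S)$. Theorem 1(a) gives $t(S)\le h_{\varepsilon'}(w(S\cap Q))$, so $\Psi_{\varepsilon'}(\mathcal L')\ge(1-1/r)\Phi$.

The final assertion follows from (a) applied with $\varepsilon/C_k$, from (b) with $r=2$, and from Lemma 2. □

### A.5 PROOF OF THEOREM 3

Let $W(S)=h_\varepsilon(w(S))$. By Lemma 2, $W$ is nonincreasing under inclusion, and every greedy merge maximizes $W$. The threshold argument of Anonymous (2026) and He (2026) needs nothing else, and we repeat it for completeness.

Fix a hierarchy $\mathcal L$ and $\lambda\ge0$. Let $S_1,\dots,S_c$ be its maximal sets with $W>\lambda$. Then $\mathcal L$ has $\sum_a|S_a|-c$ sets with $W>\lambda$. Stop the greedy process when no available merge has $W>\lambda$, say after $g$ merges.

Count the greedy blocks contained in some $S_a$. The count starts at $\sum_a|S_a|$ and falls by at most two per merge. It ends at no more than $c$, since two blocks inside one $S_a$ would have a union with $W>\lambda$. Hence $\sum_a|S_a|-c\le2g$. Integrating over $\lambda$ gives $\Psi_\varepsilon(\mathcal L)\le2\Psi_\varepsilon(\mathcal L_{\rm g})$.

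For (a), run Algorithm 1 with parameter $\varepsilon/C_k$. For (b), run it with parameter $C_kr^{k+2}\varepsilon$. Both claims then follow from Theorem 2 and Lemma 2. □

### A.6 PROOF OF THEOREM 4

The targets are distinct, so $w(S)<1$ whenever $|S|\ge2$. For fixed $w\in(0,1)$, (1) gives $R(w,t)=\Theta(t^{\min(k+1,3)})$ as $t\to0$. Theorem 2 then gives the first claim.

For the second, let $H$ be smooth and convex, with bounded derivatives of every positive order, and with $H(\theta)=\theta^2/2$ on $[-1,1]$. Given a target $p$ and a set $I$, take $\theta_0=0$ and
$$L_i(\theta)=\gamma\big[H(\theta)-(\mathbf 1_{i\in I}-p(I))\,\theta\big].$$
Let $Y(\tau)=\int_0^\tau(u(I)-p(I))$. Since $|Y'|\le1$, the run stays in $[-1,1]$ and obeys $\theta'=\gamma(Y'-\theta)$. The independent run stays at $0$. Integration by parts gives
$$\mathrm{err}(u)\ge\gamma^2\left|\int_0^\Lambda e^{-\gamma(\Lambda-\tau)}Y(\tau)\,d\tau\right|. \tag{7}$$

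In a plan with straight tails, let $t$ be the longest time shared by any two targets. Let $\delta>0$ be the TV distance of such a pair, attained on the set $I$. Their schedules agree before $t$ and are constant afterwards. The difference of their functions $Y$ is therefore, up to sign, a tent on $[0,\Lambda]$ of height $\delta\Lambda t$. By (7), $2\varepsilon\ge\gamma^2e^{-\gamma\Lambda}\delta\Lambda^2t/2$. Hence $\Phi\le(m-1)t=O(\varepsilon)$. □

### A.7 PROOF OF THEOREM 5

Let $V_i=-\nabla L_i$ and $s_{ij}=\iint_{t_1<t_2}u_i(t_1)u_j(t_2)\,dt_1dt_2$. Iterating the integral equation of the flow gives
$$\Big\|\theta_u(1)-\theta_0-\Lambda\sum_ip_iV_i(\theta_0)-\Lambda^2\sum_{i,j}s_{ij}\,DV_j(\theta_0)V_i(\theta_0)\Big\|\le\frac{\Lambda^3}3,$$
because $\|D(DV_jV_i)V_l\|\le2$ and the ordered triples of times have volume $1/6$. Since $\sum_{i,j}s_{ij}=1/2$, every plan has error $O(\Lambda^2)$.

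Given an optimal MTR-a plan, replace each schedule $b$ by the one equal to $b(2t)$ for $t<1/2$ and to $b(2-2t)$ afterwards. This keeps at least half of every shared time. We always have $s_{ij}+s_{ji}=p_ip_j$, and time reversal exchanges $s_{ij}$ with $s_{ji}$. The new schedule and the constant schedule thus both have $s_{ij}=p_ip_j/2$, so the error is at most $2\Lambda^3/3$.

For (a), take the targets $(w,1-w,0)$ and $(w,0,1-w)$ with $0<w<1$, so that $\Phi_{\rm a}=w$. A plan with gain $t$ trains only on the first domain until time $t$. By time $x$, either run has consumed at least $\min(x,t)+(x-1+w-t)_+$ of that domain, since it must reach $w$ by time $1$. With $I=\{1\}$, integration gives
$$\int_0^\Lambda Y\,d\tau\ge\Lambda^2(1-w)(t-w/2).$$
Since $|Y|\le\Lambda$, (7) shows that the error is at least $\gamma^2\Lambda^2(1-w)(t-w/2)-\gamma^3\Lambda^3$. This proves (a).

For (b), suppose that a pair with overlap $w\in(0,1)$ shares time $t>0$. Then $\sigma\le1$, so $R(w,t)\ge v^2\Lambda^3(t/w)^3$. By Theorem 1(a), error $o(\Lambda^3)$ forces $t\to0$ for every pair, and hence $\Phi\to0$. □
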